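\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,parskip,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}} \def\C{\mathbb{C}} \def\Z{\mathbb{Z}}
\def\F{\mathbb{F}} \def\E{\mathbb{E}}
\def\Jc{\mathcal{J}} \def\Kc{\mathcal{K}} \def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}} \def\Qc{\mathcal{Q}} \def\Gc{\mathcal{G}}
\def\one{\mathbf{1}} \def\ii{\mathrm{i}} \def\HS{\mathrm{HS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Imag}{Im}

\title{A Sharp Recovery Threshold for Linearized Intensity Diffraction\\ Tomography using Slice-Wise Convolutional Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
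Intensity diffraction tomography (IDT) reconstructs a stack of slices from intensity images, often with the help of a two-dimensional convolutional prior on each slice. We determine how many images such a prior requires. We consider the non-paraxial first Born model with an ideal pupil, in the limit of a wide field of view, for objects generated slice-wise from white noise by a known piecewise-affine convolutional map. For every geometry that avoids an explicit mirror symmetry, the mean squared error per pixel can be made arbitrarily small at low noise if each set of slices has fewer degrees of freedom per pixel than the average rank of its transfer matrix. If some set has more, every estimator fails, even without noise. For phase objects the threshold depends only on how the shifted pupils overlap, and not on the spacing of the slices. The microscope is deterministic, and no incoherence or restricted isometry property is assumed. The proof continues the transfer functions to complex frequencies, where defocus divides the passband among the slices. We do not treat the case of equality or bound the noise amplification.
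\end{abstract}

\section{Introduction}

Intensity diffraction tomography (IDT) forms a three-dimensional (3D) permittivity map from ordinary brightfield images taken under oblique illuminations~\cite{Ling,Li}. Each image superimposes the contributions of all the slices of the object. The slices can be told apart only because they are defocused by different amounts, and the limited aperture makes this separation poorly conditioned. The resulting loss of axial sectioning is known as the \emph{missing cone} problem~\cite{Lim}.

Learned priors are a common remedy. Plug-and-play priors (PnP)~\cite{PnP} and regularization by denoising (RED)~\cite{RED} insert an image denoiser into an iterative solver. Wu \emph{et al.}~\cite{SIMBA} introduced SIMBA, an online RED method, and used it to reconstruct 25 slices from 89 intensity images. Their denoiser is a 2D convolutional neural network (CNN) that acts on one slice at a time. Although it never sees the axial direction, they report that it improves sectioning. Their theorem concerns the fixed-point residual of the iteration, so two basic questions remain. When do a slice-wise prior and the IDT data determine the object? How many illuminations does this take?

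Compressed sensing suggests comparing the number of measurements with the number of degrees of freedom. Its sharp theorems, however, concern random or specially designed matrices. The IDT operator is fixed by the wave equation, and the count can be wrong for operators of its type. For example, the sum of two independent sparse slices does not determine them at any positive density, because some pixels are active in both.

In this paper, we prove that diffraction makes the count correct. Suppose that slice $j$ is produced by a piecewise-affine convolutional generator with $d_j$ degrees of freedom per pixel. Let $H_\Jc(u)$ be the linearized transfer matrix of a set $\Jc$ of slices at lateral frequency $u$. Unless the geometry has a mirror symmetry (Assumption~\ref{As:Geometry}), the object can be recovered to any per-pixel accuracy over a wide field of view when
\begin{equation}
\label{Eq:Condition}
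\sum_{j\in\Jc} d_j<\int \rank H_\Jc(u)\,du\qquad\text{for every nonempty }\Jc.
\end{equation}
It cannot be recovered when one of these inequalities is strictly reversed. For phase objects we evaluate the right side explicitly. As an illustration, at Nyquist sampling, 25 phase slices with $d_j=0.1$ are recoverable from seven images and from no six, however closely the slices are spaced. These statements describe the information in the data. Recovery is achieved by a CNN whose size does not depend on the field of view, but we do not claim that the SIMBA iteration attains it.

Section~\ref{Sec:Background} reviews the forward model and earlier guarantees. Section~\ref{Sec:Model} defines the priors. Section~\ref{Sec:Analysis} states the main theorems, Section~\ref{Sec:Design} applies them to illumination design, and Section~\ref{Sec:Conclusion} lists open questions. The proofs are in the appendices.

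\section{Background}
\label{Sec:Background}

\subsection{Linearized IDT}

We use the model of Ling \emph{et al.}~\cite{Ling}, also adopted in~\cite{SIMBA}, with an ideal circular pupil. Lengths are measured in pixels. Frequencies $u$ range over $[-\pi,\pi)^2$, and both $du$ and the area $|W|$ of a set of frequencies are normalized to total mass one. Let $k$ be the wavenumber in the medium and $\kappa$ the pupil radius, with $0<\kappa<k$ and $\kappa\le\pi/2$. The value $\kappa=\pi/2$ corresponds to Nyquist sampling. Define
$$\eta(v)=\sqrt{k^2-v\cdot v}\qquad\text{and}\qquad \chi(v)=\one\{|v|<\kappa\}.$$
The object consists of slices $x_1,\dots,x_J$ at signed distances $z_1,\dots,z_J$ from the focal plane. The illuminations have lateral wave vectors $p_1,\dots,p_I$ with $|p_i|\le\kappa$. After background subtraction, the $i$th image has the spectrum
\begin{equation}
\label{Eq:Forward}
\widehat{y_i}(u)=\sum_{j=1}^J\Big[G_{ij}(u)\,\widehat{x_j}(u)+\overline{G_{ij}(-u)}\;\widehat{\overline{x_j}}(u)\Big],
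\qquad
G_{ij}(u)=\gamma_{ij}\,\chi(u+p_i)\frac{e^{\ii z_j\eta(u+p_i)}}{\eta(u+p_i)},
\end{equation}
where $\widehat f(u)=\sum_r f(r)e^{-\ii u\cdot r}$. Up to scale and the orientation of the axis, the physical constants are $\gamma_{ij}=\ii e^{-\ii z_j\eta(p_i)}$. Our results hold for any nonzero $\gamma_{ij}$.

We consider two cases. In the \emph{real case}, which describes phase objects, the slices take values in $\F=\R$. The transfer matrix $H(u)$ is then $I\times J$, with entries $G_{ij}(u)+\overline{G_{ij}(-u)}$. In the \emph{complex case}, which includes absorption, $\F=\C$. The matrix $H(u)$ is then $I\times2J$, with one column for $x_j$ and one for $\overline{x_j}$. We call the columns \emph{channels} and denote their index set by $\Cc$. For a set $\Jc$ of slices or of channels, $H_\Jc$ is the corresponding submatrix, and
$$h(\Jc)=\int\rank H_\Jc(u)\,du.$$

\subsection{Inverse Problem}

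On an $n\times n$ field of view, \eqref{Eq:Forward} is evaluated with the discrete Fourier transform. This defines a real-linear operator $A_n$, and the task is to estimate $x$ from
$$y=A_nx+e,$$
where $e$ is noise. We keep $I$, $J$ and the optics fixed and let $n\to\infty$. At most $(h(\Jc)+o(1))n^2$ independent real measurements involve the slices in $\Jc$.

\subsection{Recovery Guarantees with Priors}

Wu and Verd\'u~\cite{WuVerdu} identified the information dimension as the optimal measurement rate for i.i.d.\ discrete-continuous sources, using optimized or Gaussian matrices. Donoho \emph{et al.}~\cite{DJM} attained this rate efficiently with spatially coupled random matrices. Jalali and Poor~\cite{JalaliPoor} proved achievability for mixing processes under random measurements, and Gutman and \'Spiewak~\cite{Gutman} proved the matching converse. Generative priors have been analyzed for Gaussian measurements~\cite{Bora,Aubin} and for randomly sampled Fourier measurements under a coherence condition~\cite{Berk}. The PnP recovery bounds of Liu \emph{et al.}~\cite{Liu} assume a restricted eigenvalue condition.

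In optics, Brady \emph{et al.}~\cite{Brady} demonstrated sparse 3D reconstruction from one hologram, and Rivenson \emph{et al.}~\cite{Rivenson} gave sufficient conditions based on coherence. Conditions of that kind limit the total number of active voxels. Here the degrees of freedom grow in proportion to the field of view. We know of no earlier sharp threshold for the operator~\eqref{Eq:Forward}, even for two sparse slices.

\section{Proposed Model}
\label{Sec:Model}

\subsection{Slice-Wise Convolutional Priors}

Let $\xi(r)=(\xi_1(r),\dots,\xi_J(r))$, $r\in\Z^2$, be independent latent vectors, each uniform on the unit cube of $(\F^K)^J$. A convolutional generator of radius $R$ produces the object
\begin{equation}
\label{Eq:Generator}
x(r)=\varphi\big((\xi(r+r'))_{\|r'\|_\infty\le R}\big)\in\F^J.
\end{equation}
We call $\varphi$ \emph{slice-wise piecewise affine} if its domain has a finite Borel partition such that, on each piece, the $j$th output is an $\F$-affine function of the entries of $\xi_j$ alone. The choice of the piece may depend on all the latent variables.

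In the real case, this includes an arbitrary ReLU CNN without striding for each slice, of any depth and with any weights. In both cases, it includes sparse slices and convolutional sparse codes with uniform amplitudes. It also includes random bounded shapes that extend through several slices, with a known contrast or with independent uniform contrasts in the slices. In the complex case, $\C$-affinity means that phase and absorption share the same local structure.

\subsection{Degrees of Freedom}

The unknown in the finite problem is the $n\times n$ crop of~\eqref{Eq:Generator}. We define
\begin{equation}
\label{Eq:Dof}
d_j=\lim_{n\to\infty}\frac1{n^2}\,\E\big[\text{real rank of the Jacobian of the crop of }x_j\big],
\end{equation}
where the Jacobian is the linear part of the active affine pieces. Appendix~\ref{Sec:RankProof} shows that the limit exists. A real sparse slice with a fraction $\rho$ of active pixels has $d_j=\rho$. A slice made of finitely many known materials has $d_j=0$.

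The tangent spaces of these priors have the following form. A \emph{factor} of a random field is a measurable function of the field that commutes with shifts.

\begin{definition}
A random subspace of $\ell^2(\Z^2)$ is \emph{local} if it is the closed span of the atoms $a_l(\cdot-r)$, $r\in S_l$. Here $a_1,a_2,\dots$ is a finite list of finitely supported vectors, and the random sets $S_l\subset\Z^2$ are factors of a common i.i.d.\ field.
\end{definition}

The \emph{dimension} of such a subspace is measured per pixel, as the expected diagonal entry of its orthogonal projection. Ranks of operators on the infinite lattice are normalized in the same way (see Appendix~\ref{Sec:Material}).

\section{Recovery Analysis}
\label{Sec:Analysis}

We need one assumption on the microscope and one on the object.

\begin{assumption}
\label{As:Geometry}
In the real case, the depths $z_j$ are distinct and the $2I$ vectors $\pm p_i$ are distinct. In the complex case, the $2J$ numbers $\pm z_j$ are distinct, and the illuminations are arbitrary.
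\end{assumption}

Assumption~\ref{As:Geometry} permits regular designs. In the real case, it holds for an odd number of equally spaced sources on a ring. In the complex case, it holds for any brightfield LED array and equally spaced slices when the focal plane lies a quarter of a spacing from a slice.

The assumption cannot simply be dropped. With the physical constants, one on-axis illumination, and $z_2=-z_1\neq0$, the image depends only on $x_1-\overline{x_2}$. Two independent sparse slices then cannot be separated, although~\eqref{Eq:Condition} holds at low density.

\begin{assumption}
\label{As:Prior}
The object is given by~\eqref{Eq:Generator} for a known slice-wise piecewise-affine $\varphi$.
\end{assumption}

No convexity or Lipschitz condition is imposed, and $\varphi$ may be discontinuous. Our main result is the following.

\begin{theorem}
\label{Thm:Main}
Let Assumption~\ref{As:Prior} hold.
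\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that Assumption~\ref{As:Geometry} holds and that $\sum_{j\in\Jc}d_j<h(\Jc)$ for every nonempty set $\Jc$ of slices. For every $\varepsilon>0$, there are a ReLU CNN $f$ and a constant $C_\varepsilon$, both independent of $n$, such that
$$\limsup_{n\to\infty}\frac1{n^2}\E\|f(A_nx+e)-x\|_2^2\le\varepsilon+C_\varepsilon\sigma^2$$
for every $\sigma\ge0$ and every noise with $\E\|e\|_2^2\le\sigma^2n^2$.
\item Suppose that $\sum_{j\in\Jc}d_j>h(\Jc)$ for some set $\Jc$ of slices. Then
$$\liminf_{n\to\infty}\ \inf_{f_n}\ \frac1{n^2}\E\|f_n(A_nx)-x\|_2^2>0,$$
where the infimum is over all measurable estimators.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{Sec:MainProof}.
\end{proof}

Under (i) and white Gaussian noise, the per-pixel error of the posterior mean therefore vanishes as $n\to\infty$ and then $\sigma\to0$. So does that of a posterior sample, whose mean squared error is twice as large.

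The core of the proof is an exact formula for the rank of the IDT operator on a tangent space. We write $H$ also for the Fourier multiplier with symbol $H(u)$.

\begin{theorem}
\label{Thm:Rank}
Let Assumption~\ref{As:Geometry} hold, and let $T=\bigoplus_{c\in\Cc}T_c$, where the $T_c$ are local subspaces defined from a common i.i.d.\ field. Then
\begin{equation}
\label{Eq:Rank}
\dim\overline{HT}=\min_{\Jc\subset\Cc}\Big\{h(\Jc)+\sum_{c\notin\Jc}\dim T_c\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{Sec:RankProof}.
\end{proof}

The right side of~\eqref{Eq:Rank} has the form of Rado's formula~\cite{Rado}, which gives the rank for generic subspaces in finite dimensions. Theorem~\ref{Thm:Rank} says that every local subspace is generic for IDT. To prove it, we shift the frequency by a complex vector and show that this cannot increase the rank. Along a suitable path to infinity, each $T_c$ degenerates to a set of pixels, while the defocus factors grow at exponential rates that depend on the frequency. In the limit, each channel is observed by itself on its own set of frequencies. The areas of these sets can be tuned by rescaling the channels, which does not change $T$.

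The argument borrows several classical ideas: subharmonicity of operator determinants~\cite{Brown}, degeneration to leading terms~\cite{Eisenbud}, large and nearly null complex frequencies~\cite{SU}, valuated matroids~\cite{DW}, and the choice of weights in a power diagram~\cite{AHA}. The passage to Theorem~\ref{Thm:Main} must also handle the unknown activation pattern. Its last step is modeled on the disjointness of i.i.d.\ and zero-entropy processes~\cite{Furstenberg}, and is related to the rigidity of finite-valued processes with a spectral gap~\cite{BSW}.

\section{Consequences for Illumination Design}
\label{Sec:Design}

The $i$th image contains the frequencies in $W_i=\{|u+p_i|<\kappa\}\cup\{|u-p_i|<\kappa\}$. Let $\nu(u)$ be the number of sets $W_i$ that contain $u$.

\begin{corollary}
\label{Cor:Phase}
In the real case and under Assumption~\ref{As:Geometry}, $h(\Jc)=\int\min\{|\Jc|,\nu(u)\}\,du$. If the slices are ordered so that $d_1\ge\dots\ge d_J$, condition~\eqref{Eq:Condition} becomes
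$$d_1+\dots+d_l<\int\min\{l,\nu(u)\}\,du,\qquad l=1,\dots,J.$$
\end{corollary}

\begin{proof}
See the end of Appendix~\ref{Sec:RankProof}.
\end{proof}

The depths do not appear in this condition. They can affect $C_\varepsilon$, but they do not affect the threshold, even if the slices are much closer than the classical axial resolution.

Suppose that all $d_j$ equal $d$ and that $I\le J$. By concavity in $l$, the condition reduces to $Jd<\sum_i|W_i|$. Each $|W_i|$ is largest when $|p_i|=\kappa$, because the two discs are then disjoint. In this regime, aperture-matched annular illumination~\cite{Li} without antipodal pairs therefore has the best threshold among all brightfield designs. At Nyquist sampling it gives $|W_i|=\pi/8$, and the condition reads
$$I>\frac{8}{\pi}\,Jd.$$
For $J=25$ and $d=0.1$, the right side is about $6.37$. This is the example from the introduction.

For a single image, $h(\Jc)=|W_1|$ for every nonempty set of slices, in both the real and the complex case. Under Assumptions~\ref{As:Geometry} and~\ref{As:Prior}, one intensity image thus separates any number of slices when $\sum_jd_j<|W_1|$.

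\section{Conclusion}
\label{Sec:Conclusion}

For slice-wise piecewise-affine convolutional priors and geometries satisfying Assumption~\ref{As:Geometry}, we have characterized per-pixel recovery in linearized IDT up to the case of equality in~\eqref{Eq:Condition}. The result shows that a purely lateral prior can provide axial sectioning, and it gives the number of images required. The proof provides no bound on $C_\varepsilon$ or on the size of the decoder, and both may be very large. Other open questions are whether a RED iteration can reach the threshold, and how the threshold changes with multiple scattering or with continuous parameters shared between slices.

\appendix

\section{Background Material}
\label{Sec:Material}

Throughout, $\Lambda$ is an $n\times n$ square of pixels, $\one_S$ denotes multiplication by the indicator of $S$, and $f_S=\one_Sf$. Constants $C$ do not depend on $n$ and may change from line to line.

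Fix a probability space with a measure-preserving action of $\Z^2$. An essentially bounded random operator $M$ between spaces of the form $\ell^2(\Z^2;\C^a)$ is \emph{covariant} if shifting the randomness conjugates $M$ by the corresponding translation. The covariant operators on one such space form a finite von Neumann algebra with trace $\tr M=\E\Tr M(0,0)$. The dimension of a covariant closed subspace is the trace of its projection, and $\rank M$ is the dimension of the closure of the range. We write $|M|^2=M^*M$ and use three standard facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Rank and dimension obey the rules of linear algebra~\cite{Luck}. In particular, rank is subadditive, $\rank M=\rank M^*$, the rank-nullity formula holds, and nested subspaces of equal dimension coincide almost surely.
\item We have $\E\|M\one_\Lambda-\one_\Lambda M\|_\HS^2=o(n^2)$, because $\sum_r\E\|M(r,0)\|^2<\infty$. Hence, if one or more cutoffs $\one_\Lambda$ are inserted in a product of covariant operators, then $n^{-2}\E\Tr$ of the result converges to $\tr$ of the product. By polynomial approximation, the factors may include continuous functions of self-adjoint products of this kind.
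\item If the $M_s$ are uniformly bounded and $\tr|M_s-M|^2\to0$, then $\rank M\le\liminf\rank M_s$. Indeed, $\tr g(|M_s|^2)\to\tr g(|M|^2)$ for every continuous $g$ with $0\le g\le\one_{(0,\infty)}$.
\end{enumerate}

The first proposition is a consequence of Brown's subharmonicity theorem~\cite{Brown}. We include a direct proof.

\begin{proposition}
\label{Prop:Identity}
Let $\Dc\subset\C^2$ be a connected open neighborhood of $0$, and let $M(t)$ be a family of covariant operators that is holomorphic in norm on $\Dc$. If $\rank M(t)\le\rho$ for all real $t$ near $0$, then $\rank M(t)\le\rho$ on $\Dc$.
\end{proposition}

\begin{proof}
First consider one complex variable. For a holomorphic finite matrix, $\det(1+|M|^2)$ is the sum of the squared moduli of all its minors, so its logarithm is subharmonic. By (F2), $\tr\log(1+|M|^2)$ is subharmonic for every holomorphic covariant family.

Suppose that $M$ is holomorphic near a closed disc and that the rank bound holds on a segment of a diameter. On either half-disc, choose a positive harmonic function $\psi$ whose boundary values are continuous and vanish off that segment. Since $\psi$ is the real part of a holomorphic function,
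$$U_N=\tr\log\big(1+e^{N\psi}|M|^2\big)$$
is subharmonic. On the boundary, $U_N\le\rho N\psi+C$ with $C$ independent of $N$, so the same bound holds inside. Dividing by $N\psi$ and letting $N\to\infty$ gives $\rank M\le\rho$ on both half-discs, and then on the whole disc by (F3).

In two variables, apply this to $z\mapsto M(a+2zb)$ for small real $a,b$. The bound follows on a complex neighborhood of $0$. If it holds on an open subset of a ball whose closure lies in $\Dc$, restriction to complex lines extends it to that ball. Connectedness completes the proof.
\end{proof}

The next auxiliary fact concerns a single channel. Let $\Pi_W$ be the projection onto the sequences with spectrum in $W$. For an interval in one dimension, statements of this type follow from the Beurling--Malliavin theorem; see~\cite{Seip,Lyons,Ghosh} on the completeness of random exponentials.

\begin{proposition}
\label{Prop:Scalar}
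Let $S\subset\Z^2$ be a factor of an i.i.d.\ field, with density $\rho=\Pr(0\in S)$. For every measurable $W$, we have $\rank(\Pi_W\one_S)=\min\{|W|,\rho\}$.
\end{proposition}

\begin{proof}
Replacing $(W,S)$ by $(W',S')$ changes each side by at most $|W\triangle W'|+\Pr(0\in S\triangle S')$. We may therefore assume that $W$ is open and that $S$ is a finite-range factor. The tail $\sigma$-field of $S$ is then trivial.

The inequality ``$\le$'' is clear. Suppose that the rank is less than $|W|$, and choose a compact $W'\subset W$ whose area still exceeds it. By (F1), the sequences with spectrum in $W'$ that vanish on $S$ form a space of positive dimension. With positive probability, one of them is nonzero at $0$.

For a pixel $r$, consider the event that some $f\in\ell^2$ with spectrum in a compact subset of $W$ has $f(r)\ne0$ and vanishes at all but finitely many points of $S$. This is a countable union of events defined by orthogonal projections, so it is measurable. It is unaffected by finite changes of $S$ and has positive probability. Hence it holds almost surely for every $r$.

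Now take $r\in S$ and such an $f$. For each exceptional point $r_0\ne r$, multiply $f(r')$ by $e^{\ii\theta\cdot(r'-r_0)}-1$. For a small generic $\theta$, the product has spectrum in $W$, is nonzero at $r$, and vanishes on $S\setminus\{r\}$. Thus $\one_S\Pi_W$ has dense range in $\ell^2(S)$, and its rank is $\rho$.
\end{proof}

The third proposition says that a discrete label cannot predict many continuous coordinates accurately.

\begin{proposition}
\label{Prop:Label}
Let $\xi$ be uniform on $[0,1]^N$, and let $U$ take at most $e^{aN}$ values, with arbitrary dependence on $\xi$. Let $M=M(U)$ be a real-linear contraction into a Hilbert space, let $D=D(U)$ be a linear map, and let $\Pi$ be the projection onto $\ker D$. If $\varepsilon>0$ and $\E\|M\xi-F(U,D\xi)\|^2\le\varepsilon N$ for some measurable $F$, then
$$\E\|M\Pi\|_\HS^2\le\frac{(2a+4\pi)N}{\log(1+1/\varepsilon)}.$$
\end{proposition}

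\begin{proof}
For each value of $U$, define
$$q_U(\xi)=\det\big(1+|M\Pi|^2/\varepsilon\big)^{1/2}\exp\big(-\pi\|\xi\|^2-\pi\|M\xi-F(U,D\xi)\|^2/\varepsilon\big).$$
Gaussian integration along $\ker D$, where $F$ is constant, and then along its orthogonal complement gives $\int_{\R^N}q_U\le1$. Summing over the values of $U$ gives $\E q_U(\xi)\le e^{aN}$. Jensen's inequality yields $\frac12\E\log\det(1+|M\Pi|^2/\varepsilon)\le(a+2\pi)N$. Finally, $\log(1+\lambda/\varepsilon)\ge\lambda\log(1+1/\varepsilon)$ for $0\le\lambda\le1$.
\end{proof}

\begin{proposition}[Marton~\cite{Marton}]
\label{Prop:Marton}
Let $\mu$ be a product of $N$ probability measures on Euclidean spaces, and let $\mu'$ be any probability measure on the product. They have a coupling in which the expected number of differing factors is at most $\sqrt{N\,\mathrm{KL}(\mu'\|\mu)/2}$.
\end{proposition}

\section{Proof of Theorem~\ref{Thm:Rank}}
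\label{Sec:RankProof}

The channels in $\Jc$ contribute at most $h(\Jc)$ to $\dim\overline{HT}$, and every other channel contributes at most $\dim T_c$. This proves ``$\le$'' in~\eqref{Eq:Rank}. For the reverse inequality, fix an orthonormal basis $e_1,e_2$ of $\R^2$ such that $e_2$ has irrational slope. The \emph{leading pixel} of a nonzero finitely supported vector is the unique point of its support that maximizes $e_2\cdot r$.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Leading pixels.} Let $B_c$ be the operator whose columns are the atoms of $T_c$, and let $Q_c$ project onto $(\ker B_c)^\perp$. Then
$$\E\rank(B_c\one_\Lambda)=\E\rank(Q_c\one_\Lambda)\ge\E\Tr(\one_\Lambda Q_c\one_\Lambda)=n^2\dim T_c,$$
where ranks of operators cut off to $\Lambda$ are ordinary ranks. Let $\Lambda^+$ be $\Lambda$ enlarged by the radius of the atoms. Let $S_c$ be the set of pixels $r$ that lead some combination $v_{c,r}$ of atoms placed within distance $\operatorname{diam}\Lambda^+$ of $r$. Choose $v_{c,r}$ as a function of the pattern of these atoms relative to $r$, with $v_{c,r}(r)=1$. There are only finitely many patterns.

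The set $S_c$ is a factor of the i.i.d.\ field. Denote its density by $\rho_c$. By Gaussian elimination, the range of $B_c\one_\Lambda$ has as many distinct leading pixels as its dimension, and they all lie in $S_c\cap\Lambda^+$. Thus
\begin{equation}
\label{Eq:Leading}
\rho_c|\Lambda^+|\ge\E\rank(B_c\one_\Lambda)\ge n^2\dim T_c.
\end{equation}
For $t\in\C^2$, define $V(t)=\bigoplus_cV_c(t)$ by the kernels
$$V_c(t)(r',r)=\one\{r\in S_c\}\,e^{-\ii t\cdot(r'-r)}\,v_{c,r}(r').$$
This is an entire covariant family, and the range of $V(0)$ lies in $T$. Since $n$ is arbitrary in~\eqref{Eq:Leading}, it suffices to show that
\begin{equation}
\label{Eq:Goal}
\rank HV(0)\ge\min_{\Jc\subset\Cc}\Big\{h(\Jc)+\sum_{c\notin\Jc}\rho_c\Big\}.
\end{equation}

\item \emph{A complex shift cannot increase the rank.} Since $\eta$ is even,
$$\overline{G_{ij}(-u)}=\overline{\gamma_{ij}}\,\chi(u-p_i)\,e^{-\ii z_j\eta(u-p_i)}/\eta(u-p_i).$$
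Define $H_t(u)$ from $H(u)$ by replacing each $\eta(u\pm p_i)$ with $\eta(u\pm p_i+t)$ and leaving the factors $\chi$ unchanged. We use the bilinear dot product and the principal square root. On the connected open set
$$\Dc=\{a+\ii b:\ a,b\in\R^2,\ (|a|+\kappa)^2<k^2+|b|^2\},$$
the real part of $k^2-(v+t)\cdot(v+t)$ is positive for all real $|v|\le\kappa$. Hence $H_t$ is holomorphic in norm on $\Dc$.

For small real $t$, we have $H_t(u)=H(u+t)$ outside a set of area $O(|t|)$. Moreover, $H(\cdot+t)V(t)$ is the conjugate of $HV(0)$ by the modulation $e^{-\ii t\cdot r}$, and this conjugation preserves covariance and trace. Thus $\rank H_tV(t)\le\rank HV(0)+O(|t|)$. Applying Proposition~\ref{Prop:Identity} with arbitrarily small real neighborhoods gives
\begin{equation}
\label{Eq:Shift}
\rank H_tV(t)\le\rank HV(0)\qquad\text{for all }t\in\Dc.
\end{equation}

\item \emph{A path to infinity.} For integers $s\ge5$, let
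$$t_s=(s^2/2-10)\,e_1+\ii(s^2/2)\,e_2\in\Dc.$$
Since $r$ leads $v_{c,r}$, we have $V_c(t_s)\to\one_{S_c}$ in norm. For real $v$ with $|v|<10$, write $[v]=v\cdot e_1+\ii\,v\cdot e_2$. Direct expansion gives
\begin{equation}
\label{Eq:Eta}
\eta(v+t_s)=\big(s^2(10-[v])+k^2-|v-10e_1|^2\big)^{1/2}=s\sqrt{10-[v]}+O(1/s).
\end{equation}
For large $s$, this function is a convergent Laurent series in $1/s$.

We record a by-product that does not use Assumption~\ref{As:Geometry}. The rank of $V_c(t)$ is constant for real $t$, so Proposition~\ref{Prop:Identity} and (F3) give $\rho_c\le\rank V_c(0)\le\dim T_c$. By~\eqref{Eq:Leading},
\begin{equation}
\label{Eq:Limit}
n^{-2}\,\E\rank(B_c\one_\Lambda)\to\dim T_c.
\end{equation}
The ranks of $\one_\Lambda B_c$ and $B_c\one_\Lambda$ differ by $O(n)$, so the limit~\eqref{Eq:Dof} exists.

\item \emph{Growth of the minors.} Let $\Qc=\{\pm p_1,\dots,\pm p_I\}$. The circles $|u+q|=\kappa$, $q\in\Qc$, divide the frequency square into finitely many cells. On a cell $\Omega$, we have $H_t(u)=H^\Omega(u+t)$ for a matrix $H^\Omega$ that is holomorphic on
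$$\{a+\ii b:\ |a+q|^2<k^2+|b|^2\text{ for all }q\in\Qc\text{ with }\chi(\cdot+q)=1\text{ on }\Omega\}.$$
This domain is connected, since each section at fixed $b$ is convex and contains $\Omega$. A minor of $H^\Omega$ that is not identically zero is therefore nonzero at $u$ and at all the points $u+t_s$, for almost every $u\in\Omega$.

Fix a maximal set of generically independent rows of $H^\Omega$. Let $\Delta_\Kc$ be the minor with these rows and with columns $\Kc$, and call $\Kc$ a \emph{basis} if $\Delta_\Kc\not\equiv0$. If $H^\Omega=0$, the only basis is empty, with $\Delta_\emptyset=1$. For almost every $u$, these sets are exactly the column bases of $H(u)$, and the chosen rows span the row space of every $H_{t_s}(u)$.

Expanding the determinant gives
\begin{equation}
\label{Eq:Minor}
\Delta_\Kc(u+t_s)=\sum_ma_m(u,s)\exp\Big(\ii\sum_{q\in\Qc}m_q\,\eta(u+q+t_s)\Big).
\end{equation}
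Here $m$ runs over finitely many distinct vectors in $\R^\Qc$, and $a_m$ is a polynomial in the numbers $1/\eta(u+q+t_s)$. For fixed $u$, each $a_m$ either vanishes for all large $s$ or is asymptotic to a nonzero multiple of a power of $s$. Put
$$\phi_m(u)=-\Imag\sum_{q\in\Qc}m_q\sqrt{10-[u+q]}.$$
If $m\ne0$, then $\phi_m$ is not constant. Otherwise the holomorphic function of $[u]$ under $\Imag$ would be constant, and its derivatives would give $\sum_qm_q(10-[u+q])^{1/2-l}=0$ for all $l\ge1$. This Vandermonde system forces $m=0$. Consequently,
\begin{equation}
\label{Eq:NoTies}
\text{every level set of }\phi_m-\phi_{m'}\text{ has measure zero when }m\ne m'.
\end{equation}
By~\eqref{Eq:Eta} and~\eqref{Eq:NoTies}, one term dominates~\eqref{Eq:Minor} at almost every $u$. For each basis, the limit
$$w_\Kc(u)=\lim_{s\to\infty}s^{-1}\log|\Delta_\Kc(u+t_s)|$$
therefore exists almost everywhere and equals $\phi_m(u)$ for one of the exponents $m$ of $\Kc$. In particular, $|w_\Kc|\le C_0$ for a constant $C_0$.

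\item \emph{The frequencies split among the channels.} We first show that two bases that differ by one exchange have no exponent in common. In the real case, the points $\pm p_i$ are distinct, and every exponent of $\Kc$ satisfies
$$\sum_i(m_{p_i}-m_{-p_i})=\sum_{j\in\Kc}z_j.$$
In the complex case, give the channels $x_j$ and $\overline{x_j}$ the signed depths $z_j$ and $-z_j$. Then $\sum_qm_q$ is the sum of the signed depths in $\Kc$. In both cases, Assumption~\ref{As:Geometry} ensures that one exchange changes the sum.

Fix $\lambda\in\R^\Cc$ and let $\Gamma_s=\operatorname{diag}(e^{s\lambda_c})$. Let $\Kc(u)$ be a basis that maximizes the score
$$w_\Kc(u)+\sum_{c\in\Kc}\lambda_c.$$
By~\eqref{Eq:NoTies}, for almost every $u$, every basis one exchange away has a strictly smaller score. Row-reduce $H_{t_s}(u)\Gamma_s$ so that the columns $\Kc(u)$ form an identity matrix. By Cramer's rule, every other entry is, up to sign, a minor one exchange away divided by the minor of $\Kc(u)$. These entries tend to zero. Hence the projection $P_s(u)$ onto $(\ker H_{t_s}(u)\Gamma_s)^\perp$ converges to the coordinate projection onto $\Kc(u)$. This also shows that the maximizer is unique almost everywhere.

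Let $W_c(\lambda)=\{u:c\in\Kc(u)\}$. The matrix $\Gamma_s$ is invertible and commutes with $V(t_s)$, so $H_{t_s}V(t_s)$ and $P_sV(t_s)$ have the same rank. By dominated convergence, $P_sV(t_s)$ tends to $\bigoplus_c\Pi_{W_c(\lambda)}\one_{S_c}$ in the sense of (F3). Using~\eqref{Eq:Shift} and Proposition~\ref{Prop:Scalar}, we obtain
\begin{equation}
\label{Eq:Split}
\rank HV(0)\ge\sum_{c\in\Cc}\min\{|W_c(\lambda)|,\rho_c\}\qquad\text{for every }\lambda.
\end{equation}

\item \emph{Choice of the weights.} Let $\Phi(\lambda)$ be the integral over $u$ of the maximal score. Since the maximizer is unique almost everywhere for each $\lambda$, the function $\Phi$ is differentiable, with $\partial_c\Phi=|W_c(\lambda)|$. Let $\lambda$ minimize $\Phi(\lambda)-\sum_c\rho_c\lambda_c$ over $[0,\Theta]^\Cc$, where $\Theta>2C_0(|\Cc|+1)$. Then
$$|W_c(\lambda)|\le\rho_c\ \text{ if }\lambda_c>0,\qquad |W_c(\lambda)|\ge\rho_c\ \text{ if }\lambda_c<\Theta.$$
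Some open subinterval of $(0,\Theta)$ of length greater than $2C_0$ contains no $\lambda_c$. Let $\Jc$ be the set of channels above this gap. If $|\Kc(u)\cap\Jc|<\rank H_\Jc(u)$, some element of $\Kc(u)\setminus\Jc$ could be exchanged for an element of $\Jc$ to give a basis with a larger score. Hence $|\Kc(u)\cap\Jc|=\rank H_\Jc(u)$ almost everywhere, and $\sum_{c\in\Jc}|W_c(\lambda)|=h(\Jc)$. The right side of~\eqref{Eq:Split} therefore equals $h(\Jc)+\sum_{c\notin\Jc}\rho_c$. This proves~\eqref{Eq:Goal} and the theorem.\qed
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{Cor:Phase}]
On a cell, only the $\nu(u)$ rows with $u\in W_i$ can be nonzero. Expand any square minor with such rows as in~\eqref{Eq:Minor}. The number $m_{p_i}-m_{-p_i}$ is the depth assigned to row $i$, so $m$ determines the permutation. It also determines which of the two terms is used in every row of nonzero depth. Each $a_m$ that occurs is thus a nonzero monomial in the $1/\eta$, possibly multiplied by one factor
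$$\frac{\gamma_{ij}}{\eta(u+p_i+t_s)}+\frac{\overline{\gamma_{ij}}}{\eta(u-p_i+t_s)}$$
from a slice at depth zero. Since $p_i\neq0$, the leading coefficient of this factor in~\eqref{Eq:Eta} is nonzero for almost every $u$. By~\eqref{Eq:NoTies}, the terms of the expansion cannot cancel. Every such minor is therefore nonzero almost everywhere, and $\rank H_\Jc(u)=\min\{|\Jc|,\nu(u)\}$ almost everywhere.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Main}}
\label{Sec:MainProof}

Subtracting the known mean of $x$ and its constant response, we may assume that $\E x=0$. Let the label $\omega(r)$ record the active piece of $\varphi$ at every pixel within distance $R$ of $r$. We work in channel coordinates, appending the conjugates of $x$ and $\xi$ in the complex case. Then
$$x=b+B\xi,\qquad B=\bigoplus_{c\in\Cc}B_c.$$
The offset $b(r)$ and the columns of $B$ indexed by $r$ are determined by $\omega(r)$, and these columns are supported within distance $R$ of $r$. The change from real latent coordinates to $(\xi,\overline\xi)$ is $\sqrt2$ times a unitary matrix, so it affects only the constants in Proposition~\ref{Prop:Label}.

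The closure $T=\bigoplus_cT_c$ of the range of $B$ is a direct sum of local subspaces. By~\eqref{Eq:Limit}, each channel of slice $j$ has dimension $d_j$ in the real case and $d_j/2$ in the complex case. Steps (a)--(g) prove (i), and step (h) proves (ii).

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Injectivity with a margin.} The function $g(\Jc)=h(\Jc)-\sum_{c\in\Jc}\dim T_c$ is positive on nonempty sets of channels. In the real case this is the hypothesis. In the complex case, $g$ is submodular and is unchanged when $\Jc$ is replaced by the set $\Jc'$ of conjugate channels. Hence $2g(\Jc)\ge g(\Jc\cup\Jc')+g(\Jc\cap\Jc')>0$, because these two sets consist of whole slices.

Choose $0<\alpha<1$ with $\alpha|\Cc|\le\min_{\Jc\ne\emptyset}g(\Jc)$, and let $P$ project onto $(\ker H)^\perp$. Theorem~\ref{Thm:Rank} and (F1) show that, almost surely,
\begin{equation}
\label{Eq:Injective}
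P\text{ is injective on }\textstyle\bigoplus_cT_c^+
\end{equation}
for any given local subspaces $T_c^+$ with $\dim T_c^+\le\dim T_c+\alpha$.

\item \emph{The measured normal space determines the atoms.} Let $N=\operatorname{range}P\cap T^\perp$. By~\eqref{Eq:Injective}, $\dim N=\rank P-\dim T$. Let $v$ be a finitely supported vector in one channel, and let $v_r$ be its translate by $r$. We claim that almost surely
\begin{equation}
\label{Eq:Closure}
v_r\perp N\quad\Longrightarrow\quad v_r\in T.
\end{equation}
The set of pixels where this fails is a factor of $\xi$. Keep each of its points independently with probability $\alpha$, and add the corresponding $v_r$ to $T$. The resulting space $T^+$ satisfies~\eqref{Eq:Injective}, and $\operatorname{range}P\cap(T^+)^\perp=N$. Thus $\dim T^+=\dim T$, so $T^+=T$. The thinned set is therefore almost surely empty, and so is the original set.

\item \emph{A second object with the same data.} The field $x$ is centered and finitely dependent, so its spectral density is bounded and $Y=Hx$ is a stationary square-integrable field. Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y$, and use primes for the objects it generates. The pair $(\xi,\xi')$ is stationary and exchangeable. Put $Z=x-x'$. Our aim is to show that $Z=0$.

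The matrix spectral density $f_Z$ exists and is bounded. Since $HZ=0$, we have $P(u)f_Z(u)=0$ almost everywhere. The quantity $n^{-2}\E\|PZ_\Lambda\|^2$ is the integral of the trace of $P$ times a Fej\'er mean of $f_Z$, so it tends to zero. Write $\simeq$ for equality up to a term with expected squared norm $o(n^2)$. Since the fields are bounded and $B,B'$ have finite range,
\begin{equation}
\label{Eq:Gap}
PZ_\Lambda\simeq0,\qquad Z_\Lambda\simeq(b-b')_\Lambda+B\xi_\Lambda-B'\xi'_\Lambda.
\end{equation}

\item \emph{The two tangent spaces agree.} For $\tau>0$, let $Q=(1+\tau PB'\one_\Lambda B'^*P)^{-1}P$. Then $\|Q\|\le1$ and $\|QB'\one_\Lambda\|\le\tau^{-1/2}$. By~\eqref{Eq:Gap},
$$\E\|QB\xi_\Lambda+Q(b-b')_\Lambda\|^2\le(C/\tau+o(1))\,n^2.$$
Both $QB\one_\Lambda$ and $Q(b-b')_\Lambda$ are functions of the labels $(\omega,\omega')$ on $\Lambda$, which take at most $e^{Cn^2}$ values. Proposition~\ref{Prop:Label} with $D=0$, followed by (F2), gives
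$$\tr\big|(1+\tau PB'B'^*P)^{-1}PB\big|^2\le\frac{C}{\log(1+\tau/C)}.$$
As $\tau\to\infty$, the operator $(1+\tau PB'B'^*P)^{-1}P$ converges strongly to the projection onto $N'$. Every column of $B$ is therefore orthogonal to $N'$. These columns are translates of finitely many single-channel vectors, so~\eqref{Eq:Closure} applied to $\xi'$ gives $T\subset T'$. By symmetry, $T=T'$.

\item \emph{The difference is nearly determined by the labels outside large squares.} Independently of everything else, select each pixel with probability $\alpha/(2L^2)$. Let $E$ be the union of the $L\times L$ squares with lower left corners at these pixels, and let $E^+$ be its $R$-neighborhood. For large $L$,
$$\Pr(0\in E)\ge1-e^{-\alpha/2},\qquad\Pr(0\in E^+)\le\alpha.$$
Define the block row $M=[\,B\one_{E^c}\ \ B'\one_{E^c}\ \ \one_{E^+}]$ and the field $b^\circ=(b-b')_{E^c}$. Then $Z=b^\circ+M\zeta$ for a field $\zeta$ that is bounded independently of $L$. By (d), the closure of the range of $M$ is that of $T+\ell^2(E^+;\C^\Cc)$. This space satisfies~\eqref{Eq:Injective}, so $\ker PM=\ker M$. It follows that
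$$\delta(\tau)^2:=\tr\big|M(1+\tau M^*PM)^{-1}\big|^2\to0\qquad\text{as }\tau\to\infty.$$
Let $M_\Lambda=M\one_\Lambda$, $R_\tau=M_\Lambda(1+\tau M_\Lambda^*PM_\Lambda)^{-1}$, and $K_\tau=\tau R_\tau M_\Lambda^*$. Then $M_\Lambda=R_\tau+K_\tau PM_\Lambda$. Also $Z_\Lambda\simeq b^\circ_\Lambda+M_\Lambda\zeta_\Lambda$ and $PZ_\Lambda\simeq0$. For fixed $L$ and $\tau$, we obtain
\begin{equation}
\label{Eq:Outside}
Z_\Lambda\simeq F+R_\tau\zeta_\Lambda,\qquad F=(1-K_\tau P)b^\circ_\Lambda.
\end{equation}
Both $F$ and $R_\tau$ are measurable with respect to the $\sigma$-field $\Gc$ generated by $E$ and by the labels $(\omega,\omega')$ on $\Lambda\setminus E$. By (F2), $n^{-2}\E\|R_\tau\|_\HS^2\to\delta(\tau)^2$.

\item \emph{The difference vanishes.} Let $\tilde x(r)$ be a fixed centered function of $x(r)$ with finitely many values, and put $U=(\tilde x,\omega,\omega')$. The entropy per pixel $\mathsf h_q$ of $U$ on a $q\times q$ square converges to a limit $\mathsf h_\infty$ by subadditivity. Tile $\Lambda$ by squares of side $q=\lfloor\sqrt L\rfloor$. A tile meets both $E$ and its complement with probability $O(q/L)$. Since $E$ is independent of $U$, subadditivity over the tiles bounds the conditional mutual information by
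\begin{equation}
\label{Eq:MI}
\mathrm{MI}(U_{\Lambda\cap E};U_{\Lambda\setminus E}\mid E)\le n^2\big(\mathsf h_q-\mathsf h_\infty+Cq/L+o(1)\big)=:n^2(\beta_L+o(1)),
\end{equation}
where $\beta_L\to0$ as $L\to\infty$.

The law of $\tilde x_{\Lambda\cap E}$ given $\Gc$ has a density with respect to its law given $E$, and~\eqref{Eq:MI} bounds the expected relative entropy. Compose this density with the map $\xi\mapsto\tilde x_{\Lambda\cap E}$. This tilts the product law of the $(n+2R)^2$ relevant latent vectors, with the same relative entropy. Apply Proposition~\ref{Prop:Marton}, noting that each latent vector affects a bounded number of pixels. On an enlarged probability space, we obtain a vector $x^*$ whose law given $\Gc$ is that of $\tilde x_{\Lambda\cap E}$ given $E$, and
$$\E\|\tilde x_{\Lambda\cap E}-x^*\|^2\le Cn^2\big(\sqrt{\beta_L}+o(1)\big).$$
Given $\Gc$, the vector $x^*$ is centered, and its covariance has norm at most $C$ by finite dependence. Therefore $\E\langle x^*,F\rangle=0$ and $\E\|R_\tau^*x^*\|^2\le C\,\E\|R_\tau\|_\HS^2$. Since $\|Z_\Lambda\|$ and $\|\zeta_\Lambda\|$ are at most $Cn$, \eqref{Eq:Outside} and the Cauchy--Schwarz inequality give
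$$\Pr(0\in E)\,\big|\E\langle\tilde x(0),Z(0)\rangle\big|=\frac1{n^2}\big|\E\langle\tilde x_{\Lambda\cap E},Z_\Lambda\rangle\big|\le C\big(\delta(\tau)+\beta_L^{1/4}\big)+o(1).$$
Here $C$ does not depend on $\tau$ or $L$. Let $n\to\infty$, then $\tau\to\infty$, and then $L\to\infty$. We find that $\E\langle\tilde x(0),Z(0)\rangle=0$. Approximating $x$ by such fields $\tilde x$ gives $\E\langle x(0),Z(0)\rangle=0$, and the same holds for $x'$ by symmetry. Subtracting, $\E\|Z(0)\|^2=0$.

\item \emph{A convolutional decoder.} Two conditionally independent copies of $x(0)$ agree, so $x(0)$ is a function of $Y$. By martingale convergence, it is approximated in $L^2$ by functions of $Y$ on finite windows. Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2$ of any finite measure on a Euclidean space~\cite{Hornik}. Taking a difference of two ReLUs as the activation, we obtain a bounded Lipschitz network on a finite window with mean squared error at most $\varepsilon/2$. Let $f$ slide this network over the periodic grid. Its Lipschitz constant is bounded independently of $n$.

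Finally, $A_nx\simeq Y_\Lambda$. If the symbol is a trigonometric polynomial, the two sides differ only near the boundary. Replacing $H$ by such a polynomial $H'$ changes each side by at most $Cn^2(\int\|H-H'\|^2du+o(1))$ in expected squared norm. Here we used the bounded covariance of $x$ and the Riemann integrability of $H$. The integral can be made arbitrarily small, which proves the claim. The Lipschitz bound on $f$ now gives (i).

\item \emph{The converse.} Let $\sum_{j\in\Jc}d_j>h(\Jc)$. On each cell of Appendix~\ref{Sec:RankProof}, the rank of $H_\Jc(u)$ never exceeds its almost-everywhere value, and the cells are Jordan measurable. Hence the restriction of $A_n$ to the slices in $\Jc$ has real rank at most $(h(\Jc)+o(1))n^2$.

Let $\xi$ now denote the real vector of all latent variables that affect the crop, and let $U$ list the active pieces on the crop. Let $M(U)$ be the real Jacobian of the cropped slices in $\Jc$. Let $D(U)\xi$ consist of $A_nM\xi$ and the latent variables of the other slices. The data $A_nx$ are a function of $(U,D\xi)$.

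By (F2), there is $a>0$ such that, for large $n$, the expected number of singular values of $M$ above $a$ is at least $(h(\Jc)+2a)n^2$. The corresponding right singular vectors involve only the latent variables of $\Jc$. Intersecting their span with $\ker D$ removes at most $(h(\Jc)+a)n^2$ dimensions. Thus $\E\|M\Pi\|_\HS^2\ge a^3n^2$, where $\Pi$ projects onto $\ker D$.

Since $\|M\|\le C$ and $U$ takes at most $e^{Cn^2}$ values, Proposition~\ref{Prop:Label} gives $\E\|M\xi-F(U,D\xi)\|^2\ge c\,n^2$ for every $F$, with $c>0$ independent of $n$ and $F$. Take $F$ to be the estimate $f_n(A_nx)$ of the slices in $\Jc$ minus their offsets, which are functions of $U$. This proves (ii).\qed
\end{enumerate}

\end{document}
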